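\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[explicit]{titlesec}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\def\ci{\perp\!\!\!\perp}
\def\M{\mathcal{M}}
\def\Hol{\mathcal{H}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\titleformat{\section}{\normalfont\Large\bfseries\centering}{\thesection.}{1em}{\MakeUppercase{#1}}

\begin{document}

\title{\bf Rate-Optimal Tests of Treatment Effect Robust to Confounder Measurement Error Without Working Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Miles, Schwartz and Tchetgen Tchetgen showed that the absence of a treatment effect can be tested without external data when the mean exposure is linear in $d$ mismeasured confounders. Their doubly-robust test needs a parametric model for how the slopes vary with the error-free confounders, one of two further parametric models, and a rank condition. We remove all three requirements. When the error-free confounders define $K$ strata, a determinant-based test has finite-sample level with intercepts and slopes unrestricted. If every stratum has at least $2d+4$ units, it detects departures of squared size $K^{1-1/(2d+2)}/n$, and we prove that this rate is optimal. With $2d+3$ units per stratum, no test is uniformly consistent even at a fixed distance from the null. The same test adapts optimally to the number of weakly identified slopes. For $p$ continuous error-free confounders and slopes of smoothness $s>p/2$, a second test has finite-sample level if either the exposure intercept or the outcome regression is smooth. It attains the separation rate $n^{-2s/(4s+p)}$, which cannot be improved even without measurement error.
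\end{abstract}

\noindent{\it Keywords:} Causal inference, Double robustness, Incidental parameters, Measurement error, Minimax testing

\section{Introduction}\label{sec:intro}

Adjusting for a noisy version of a confounder leaves part of the confounding in place, and a standard test will read the remainder as a treatment effect. Most corrections rely on replicates, validation data or instruments \citep{carroll}. \citet{mst}, henceforth MST, observed that under the null hypothesis the outcome $Y$ can itself serve as an instrument. Let $A$ be the exposure, $C$ the error-free confounders and $X$ a noisy measurement of the remaining confounders $X^*\in\mathbb{R}^d$, and suppose that
\begin{equation}\label{eq:model}
E(A\mid C,X^*)=g_1(C)+g_2(C)^TX^*.
\end{equation}
Their most robust result, Theorem 3 of MST, gives an overidentification test with a $\chi^2$ limit. It requires a correct parametric model for $g_2$, a correct parametric model for either $g_1$ or $E(Y\mid C)$, and a Jacobian of full rank. In particular, double robustness gives no protection against an omitted interaction between $C$ and $X^*$. Since overidentification tests respond to any misspecification, such an omission can be mistaken for an effect.

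In this paper, we construct tests that need neither the parametric models nor the rank condition, and we determine how powerful such tests can be. Our main result, Theorem \ref{thm:main}, concerns $n$ units in $K$ strata of $C$, with $g_1$, $g_2$ and the outcome regression unrestricted. If at most $w$ directions of the slope are weakly identified, the optimal squared separation from the null is of order
\[
K^{1-1/(2w+2)}/n,\qquad w=0,1,\dots,d,
\]
where $w=d$ means that nothing is assumed. One test attains all of these rates. It needs $2d+4$ units per stratum, and this number cannot be lowered. Theorem \ref{thm:dr} treats continuous $C$ and is a nonparametric, finite-sample and rate-optimal version of the doubly-robust theorem of MST. Theorem \ref{thm:rough} drops smoothness of the slopes for continuous $C$.

Much of the work since MST treats $X$ as a proxy. \citet{miao} test the causal null with one proxy of a discrete confounder. \citet{liu} and \citet{wu} extend this to continuous confounders, by discretization and by an integral equation, and \citet{ying} generalize the tetrad constraint. These methods do not assume linearity in $X^*$, and use rank or completeness conditions in its place. We keep linearity and study a different difficulty, the adjustment for $C$. In the instrumental-variable literature, \citet{breunig} give rate-optimal tests in nonparametric models, \citet{santos} allows partial identification, and \citet{scheidegger} and \citet{antoine} give specification tests that tolerate weak instruments. Our null hypothesis implies a rank restriction at every value of $C$. \citet{donald} test such restrictions by integrating local rank statistics, and \citet{leung} use unbiased estimates of polynomial constraints to cope with singular points. To our knowledge, neither the rates nor the stratum-size threshold obtained here appear in this work.

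Closest to our main result in method is the work on conditional independence given observed variables. For binary $A$ and $Y$, \citet{canonne} sum unbiased estimates of squared dependence over strata with at least four units, and prove lower bounds by matching moments. \citet{neykov} carry this approach over to continuous conditioning variables. Their setting corresponds to $d=0$. We show that each mismeasured confounder adds two units to the required stratum size, and that each weakly identified one changes the exponent of $K$. Our smooth lower bounds use the perturbation method of \citet{ingster}.

The main idea is to eliminate the slopes without estimating them. Under the null, a certain covariance matrix has linearly dependent columns in every stratum, so its maximal minors vanish. These minors can be estimated without bias. Their variances differ by orders of magnitude between strongly and weakly identified strata, and we equalize them with an independent estimate of a second polynomial, built from the smaller minors.

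\section{A Class of Determinant-Based Test Statistics}\label{sec:class}

We observe $n$ independent units $(C,X,A,Y)$ with a common conditional law given $C$. Here $X=X^*+\varepsilon^*\in\mathbb{R}^d$ with $d\ge1$, and $Y_a$ denotes the counterfactual outcome at exposure $a$. Fix a vector $\phi(y)\in\mathbb{R}^r$ of transformations of the outcome, such as $y$ itself or indicators of intervals. The null hypothesis is
\[
H_0:\ E\{\phi(Y_a)\mid C,X^*\}\text{ does not depend on }a.
\]
For $\phi(y)=y$ this is the hypothesis of MST. The sharp null, $Y_a=Y$ for all $a$, implies it for every $\phi$. Write $Z=(X^T,A)^T$ and $D=d+1$.

\begin{Assumption}\label{as:conf}
$Y=Y_A$, and $Y_a\ci A\mid C,X^*$ for each $a$.
\end{Assumption}
\begin{Assumption}\label{as:err}
$E(\varepsilon^*\mid C)=0$ and $\Cov\{\phi(Y),\varepsilon^*\mid C\}=0$.
\end{Assumption}
\begin{Assumption}\label{as:mom}
$E(|\phi(Y)|^4\mid C)\le L^4$, $E(|Z|^4\mid C)\le L^4$ and $E(|X^*|^2\mid C)<\infty$.
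\end{Assumption}

Assumption \ref{as:err} follows from the mean independence of $\varepsilon^*$ and $(C,Y)$ assumed by MST, once the mean of $\varepsilon^*$ is moved into $X^*$. We take $\phi$ to have no redundant coordinates, so that there are outcome values $y_0,\dots,y_r$ with affinely independent images, and we take $L\ge\max\{2,|\phi(y_0)|,\dots,|\phi(y_r)|\}$. Let $\M$ be the set of laws that satisfy Assumptions \ref{as:conf}--\ref{as:mom} and \eqref{eq:model} for \emph{some} functions $g_1$ and $g_2$.

Define $\mu(C)=E\{\phi(Y)\mid C\}$ and the $r\times D$ matrix
\[
\Gamma(C)=\Cov\{\phi(Y),Z\mid C\}=[\Gamma_X(C),\Gamma_A(C)].
\]
By Assumption \ref{as:err} and \eqref{eq:model},
\begin{align}
\Gamma_A(C)-\Gamma_X(C)g_2(C)&=E[\phi(Y)\{A-E(A\mid C,X^*)\}\mid C]\notag\\
&=E[\Cov\{\phi(Y),A\mid C,X^*\}\mid C].\label{eq:key}
\end{align}
Assumption \ref{as:conf} and $H_0$ give $E\{\phi(Y)\mid A,C,X^*\}=E\{\phi(Y)\mid C,X^*\}$, so \eqref{eq:key} vanishes under the null. This is the moment restriction of MST in conditional form.

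There is essentially nothing else to test in $\M$. Suppose that $\Gamma_A=\Gamma_Xb$ for a function $b(C)\ne0$. Put $e=A-b^TX-E(A-b^TX\mid C)$ and $X^*=X+be/|b|^2$. Then Assumption \ref{as:err} holds and $A$ is an affine function of $X^*$ given $C$, so the observed law is compatible with the sharp null. For $r\le d$ such a $b$ generically exists. Unrestricted slopes therefore call for $r\ge D$, which we assume except in Section \ref{sec:dr}. The use of several transformations of $Y$ to accommodate saturated slopes was suggested in the discussion of MST.

For an $r\times D$ matrix $H$, let $\sigma_1(H)\ge\dots\ge\sigma_D(H)$ be its singular values and $\wedge H$ the vector of its $D\times D$ minors, so that $|\wedge H|^2=\det(H^TH)$. Under $H_0$ we have $\wedge\Gamma(C)=0$. Call $d+2$ units with the same value of $C$ a matched set. For such a set, define the vector $\omega$ with coordinates
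\[
\omega_I=\frac{1}{(d+2)!}\,
\det\begin{pmatrix}1&\cdots&1\\ \phi_I(Y_1)&\cdots&\phi_I(Y_{d+2})\end{pmatrix}
\det\begin{pmatrix}1&\cdots&1\\ Z_1&\cdots&Z_{d+2}\end{pmatrix},
\]
where $I$ ranges over the subsets of $\{1,\dots,r\}$ of size $D$. In this section and the next, all probabilities are conditional on $C_1,\dots,C_n$.

\begin{Theorem}\label{thm:chi}
Under $\M$, a matched set with covariate value $c$ has $E(\omega)=\wedge\Gamma(c)$ and $E|\omega|^2\le B_0^2\equiv\binom rD\{(d+2)!\}^2L^{4(d+2)}$. Given $N$ disjoint matched sets, let $U_j=k(c_j)\omega_j$ for a known matrix function $k$ with $q$ rows. Suppose that the $E|U_j|^3$ are bounded and that the eigenvalues of $N^{-1}\sum_jE(U_jU_j^T)$ are bounded away from zero. Then under $\M$ and $H_0$, as $N\to\infty$,
\[
\Big(\sum_jU_j\Big)^T\Big(\sum_jU_jU_j^T\Big)^{-1}\Big(\sum_jU_j\Big)\xrightarrow{d}\chi^2_q .
\]
\end{Theorem}

Thus a $\chi^2$ test is available with no nuisance estimation. Every matched set may have its own intercept, slopes and error distribution, and $\Gamma_X$ may have any rank. Like the tests of MST, however, this test looks in only $q$ directions. We next seek power in all directions.

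\section{Optimal Power Under Unrestricted Interactions}\label{sec:power}

Let $C$ define $K$ strata, with sizes $m_k$ and matrices $\Gamma_k$. The closure of the set of matrices satisfying $\Gamma_A=\Gamma_Xb$ for some $b$ is the set of matrices of rank at most $d$, and the distance from $\Gamma_k$ to this set is $\sigma_D(\Gamma_k)$. We therefore measure departure from the null by
\[
\rho^2=\frac1n\sum_{k=1}^Km_k\,\sigma_D(\Gamma_k)^2 .
\]
Our statistic uses the normalizing polynomial
\[
V(H)=\det(I+H^TH)-\det(H^TH)\ge1.
\]
Suppose that $m_k\ge2d+4$ for all $k$; smaller strata can be discarded beforehand. Split stratum $k$ into halves, and compute a vector $R_k$ from the first half as follows.
\begin{itemize}
\item If $m_k<8D$, take one matched set and put $R_k=\omega/B_0$.
\item If $m_k\ge8D$, let $t_k=\lfloor m_k/(8D)\rfloor$ and $H_k=t_k^{1/2}\Gamma_k/(2L^2)$. Column $j$ of $H_k$ is estimated without bias by averaging $t_k^{1/2}\{\phi(Y)-\phi(Y')\}(Z_j-Z_j')/(4L^2)$ over $t_k$ disjoint pairs of units, where $Z_j$ is coordinate $j$ of $Z$. Using fresh pairs for every column, form two estimates $\hat H_k$ and $\tilde H_k$. Put $R_k=\wedge\hat H_k/V(\tilde H_k)^{1/2}$.
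\end{itemize}
Compute $R_k'$ in the same way from the second half, and let
\[
T_{\det}=\sum_{k=1}^KR_k^TR_k'.
\]

To describe the strength of identification, fix $\kappa>0$. For $0\le w<d$, let $\M_w$ consist of the laws in $\M$ with $\sigma_{d-w}(\Gamma_k)\ge\kappa m_k^{-1/2}$ for all $k$, and let $\M_d=\M$. A law belongs to $\M_w$ if, in every stratum, at most $w$ singular values of $\Gamma_X$ lie below $\kappa m_k^{-1/2}$, the order of the sampling noise.

\begin{Theorem}\label{thm:main}
Let $\alpha,\eta\in(0,1)$ and $0\le w\le d$. There are positive constants $B$ and $K_0$, depending only on $(d,\phi,L,\kappa,\alpha,\eta)$, and $\kappa_0$, depending only on $(d,\phi)$, for which the following hold.
\begin{enumerate}
\item[(a)] If all $m_k\ge2d+4$, the test that rejects when $T_{\det}>4^D(K/\alpha)^{1/2}$ has level $\alpha$ under $\M$ and $H_0$.
\item[(b)] This test has power at least $1-\eta$ at every law in $\M_w$ with
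\[
\rho^2\ge B\,K^{1-1/(2w+2)}/n .
\]
\item[(c)] Let the strata have equal sizes, $K\ge K_0$ and $\kappa\le\kappa_0$. Every test with level $\alpha$ under $\M_w$ and $H_0$ has power at most $\alpha+\eta$ at some law in $\M_w$ with
\[
\rho^2\ge B^{-1}K^{1-1/(2w+2)}/n .
\]
\item[(d)] Let the strata have a common size of at most $2d+3$, and let $K\ge K_0$. Every test with level $\alpha$ under $\M$ and $H_0$ has power at most $\alpha+\eta$ at some law in $\M$ with $\rho^2\ge B^{-1}$.
\end{enumerate}
\end{Theorem}

The test uses neither $w$ nor $\kappa$. For $w=0$, which plays the role of the rank condition of MST, the rate is the usual $K^{1/2}/n$ of a $\chi^2$ test with $K$ degrees of freedom. With one mismeasured confounder and no rank condition it is $K^{3/4}/n$. In that case strata of six units permit uniformly consistent testing as $K\to\infty$, and strata of five do not. The lower bounds do not exploit the weakness of Assumption \ref{as:err}: the laws used have $E(\varepsilon^*\mid C,Y)=0$ as in MST, and the null laws satisfy the sharp null.

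The critical value in (a) is conservative. Since the summands of $T_{\det}$ are independent and centered under $H_0$, the ratio $T_{\det}/\{\sum_k(R_k^TR_k')^2\}^{1/2}$ is asymptotically standard normal whenever they satisfy Lindeberg's condition. With this calibration, $L$ is only a tuning constant.

\section{A Doubly-Robust Test Statistic Without Working Models}\label{sec:dr}

We now let the units be identically distributed, with $C\in[0,1]^p$ and any $r\ge1$. With a continuous conditioning variable, some regularity is needed even in the absence of measurement error \citep{shah}. For $s>0$, put $\ell=\lceil s\rceil-1$. Let $\Hol(s)$ be the class of functions whose derivatives of order at most $\ell$ are bounded by $L$ and whose derivatives of order $\ell$ are $(s-\ell)$-H\"older with constant $L$. Let $\Hol(0)$ be the measurable functions bounded by $L$. For vectors and matrices, membership is entrywise.

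Write $X=(X_{(1)},X_{(2)})$, where $X_{(1)}$ has $d_1$ coordinates and $0\le d_1\le d$. Let $\M_\cup(s)$ consist of the laws in $\M$ such that
\begin{gather}
g_2(c)=(f(c),\theta)\quad\text{with } f\in\Hol(s),\ |\theta|\le L,\label{eq:slope}\\
\mu\in\Hol(s_1)\ \text{ and }\ g_1\in\Hol(s-s_1)\quad\text{for some } s_1\in[0,s].\label{eq:union}
\end{gather}
So the first $d_1$ slopes are nonparametric and the rest are constant. Parametric interactions are covered by appending products of $X$ with known bounded functions of $C$. The index $s_1$ need not be known. Its endpoints give double robustness: either $\mu$ or $g_1$ is smooth, and the other is merely bounded. Nothing is assumed about the smoothness or rank of $\Gamma_X$, or about the law of $C$.

As alternatives we take the set $\mathcal A(s)$ of laws in $\M$ for which $\mu,\Gamma\in\Hol(s)$ and $C$ has a density bounded below by $1/L$. Their distance from the null restriction is $\delta$, where
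\[
\delta^2=\inf_{|\theta|\le L}\int\min_{b\in\mathbb{R}^{d_1}}\Big|\Gamma_A(c)-\Gamma_X(c)\binom b\theta\Big|^2dc .
\]

We remove $\mu$ and $g_1$ by local differencing, as in \citet{yatchew} and \citet{wang}. Let $\mathcal P_j$ be the polynomials of degree at most $j$ on the unit cube and $Q=\dim\mathcal P_{4\ell}$. Let $\psi$ and $\chi$ be vectors of orthonormal basis functions for $\mathcal P_{2\ell}$ and $\mathcal P_\ell$. Choose $Q$ interior points at which interpolation from $\mathcal P_{4\ell}$ is unique. By continuity of matrix inversion, there are small disjoint cubes $I_1,\dots,I_Q$ around these points with the following property. For any probability measures $\nu_j$ on $I_j$, there are unique weights $v_j$, bounded by a constant, such that $\sum_jv_j\nu_j$ agrees with Lebesgue measure on $\mathcal P_{4\ell}$.

Partition $[0,1]^p$ into $K=h^{-p}$ cells of side $h=1/\lceil n^{2/(4s+p)}\rceil$, and transfer $\psi$, $\chi$ and the $I_j$ to each cell by rescaling. A \emph{block} in a cell consists of $Q+1$ units from each $I_j$, indexed by $(j,i)$. For each $j$, choose by a fixed measurable rule a unit vector $(u_{ji})_i$ with $\sum_iu_{ji}P(C_{ji})=0$ for all $P\in\mathcal P_{4\ell}$. Let $v_j$ be the weights for the measures $\nu_j$ that put mass $u_{ji}^2$ at $C_{ji}$. The block yields the matrix
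\begin{equation}\label{eq:block}
\sum_{j=1}^Qv_j\Big\{\sum_iu_{ji}\,\psi(C_{ji})\otimes\phi(Y_{ji})\Big\}
\Big\{\sum_iu_{ji}\big(\chi(C_{ji})\otimes X_{(1)ji},\,X_{(2)ji},\,A_{ji}\big)\Big\}^T .
\end{equation}
For $s\le1$, a block is simply a pair of units and \eqref{eq:block} is their sample covariance.

Let $m=\lfloor b_*n/K\rfloor$, where $b_*$ is the smallest relative volume of an $I_j$ divided by $6L(Q+1)$. Form $3m$ disjoint blocks in every cell, taking units in the order of their indices. If this is impossible or $m=0$, do not reject. Otherwise, let $\hat G_k^{(0)},\hat G_k^{(1)},\hat G_k^{(2)}$ each be $m^{-1/2}$ times the sum of \eqref{eq:block} over a separate set of $m$ blocks in cell $k$. Let $\hat M_k$ consist of the columns of $\hat G_k^{(0)}$ that belong to $X_{(1)}$. Let $\beta_k(f)$ be the coefficients in the basis $\chi$ of the $L^2$ projection of $f$ on cell $k$, and put $\xi_k=(-\beta_k(f),-\theta,1)$. The statistic is
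\[
T_{dr}=\inf_{f\in\Hol(s),\,|\theta|\le L}\ \sum_{k=1}^K\big(\hat G_k^{(1)}\xi_k\big)^TP_k\big(\hat G_k^{(2)}\xi_k\big),
\qquad P_k=(I+\hat M_k\hat M_k^T)^{-1},
\]
with $P_k=I$ if $d_1=0$.

\begin{Theorem}\label{thm:dr}
Let $\alpha,\eta\in(0,1)$. Suppose that $s>p/2$, or that $d_1=0$ and $s>p/4$. There are constants $B_1$, depending only on $(d,\phi,L,p,s,\alpha)$, and $B_2$ and $n_0$, depending also on $\eta$, for which the following hold.
\begin{enumerate}
\item[(a)] For every $n$, the test that rejects when $T_{dr}>B_1K^{1/2}$ has level $\alpha$ under $\M_\cup(s)$ and $H_0$.
\item[(b)] For $n\ge n_0$, it has power at least $1-\eta$ at every law in $\mathcal A(s)$ with $\delta\ge B_2n^{-2s/(4s+p)}$.
\item[(c)] For $n\ge n_0$, every test with level $\alpha$ under $\M_\cup(s)$ and $H_0$ has power at most $\alpha+\eta$ at some law in $\mathcal A(s)$ with $\delta\ge B_2^{-1}n^{-2s/(4s+p)}$. This remains true if it is known that $X=X^*$.
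\end{enumerate}
\end{Theorem}

With $\phi(y)=y$ and $d_1=0$, the hypothesis and the slope model are those used in the simulations and data analysis of MST. Their two working models are replaced by \eqref{eq:union}, their rank condition is dropped, and the level holds in finite samples. With $d_1=d$ and $r\ge D$, the parametric slope model is removed as well.

Minimizing over the slopes makes validity easy to prove. The difficulty is to keep power, because an unweighted minimization over $f$ could fit the noise. The weight $P_k$ shrinks the directions that $f$ can reach down to the noise level, whatever the strength of identification.

\section{Extensions to Rough Slopes and Polynomial Exposure Models}\label{sec:exten}

The determinant test also applies to continuous $C$, with no condition on $g_1$ or $g_2$. Let $r\ge D$ and $p/8<s\le1$. Let $\M(s)$ consist of the laws in $\M$ for which $C\in[0,1]^p$ and the observed-data functions $\mu$, $E(Z\mid C)$ and $\Gamma$ lie in $\Hol(s)$. The slopes may then jump where $\Gamma_X$ loses rank. Use $K=h^{-p}$ cells of side $h=1/\lceil n^{4/(8s+3p)}\rceil$ as strata, and compute $T_{\det}$ from the first $m=\lfloor n/(2LK)\rfloor$ units of each. Do not reject if $m<8D$ or if some cell has fewer than $m$ units. Put $\bar\rho^2=\int\sigma_D\{\Gamma(c)\}^2dc$.

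\begin{Theorem}\label{thm:rough}
There are constants $B_1,B_2,n_0$, with the same dependence as in Theorem \ref{thm:dr}, for which the following hold.
\begin{enumerate}
\item[(a)] For every $n$, the test that rejects when $T_{\det}>B_1K^{1/2}$ has level $\alpha$ under $\M(s)$ and $H_0$.
\item[(b)] For $n\ge n_0$, it has power at least $1-\eta$ at every law in $\M(s)$ for which $C$ has density at least $1/L$ and $\bar\rho^2\ge B_2K^{1-1/(2d+2)}/n$.
\item[(c)] For $d=1$, the resulting rate $\bar\rho\asymp n^{-4s/(8s+3p)}$ is optimal. That is, for $n\ge n_0$, every test with level $\alpha$ under $\M(s)$ and $H_0$ has power at most $\alpha+\eta$ at some law in $\M(s)$ with uniform $C$ and $\bar\rho\ge B_2^{-1}n^{-4s/(8s+3p)}$.
\end{enumerate}
\end{Theorem}

For example, with $d=p=s=1$ the optimal rate is $n^{-2/5}$ when the slope is Lipschitz under the null, and $n^{-4/11}$ when only the observed-data functions are.

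Linearity in $X^*$ can also be relaxed, by the device of \citet{hausman}. Suppose that $E(A\mid C,X^*)$ is a polynomial of degree at most $t$ in $X^*$, with arbitrary coefficients depending on $C$. Suppose also that $\varepsilon^*\ci(X^*,Y)\mid C$ and that the required moments exist. Let $\tilde X$ list the monomials in $X$ of degrees $1$ to $t$, and put $\tilde X^*=E(\tilde X\mid C,X^*)$. Each coordinate of $\tilde X^*$ is the corresponding monomial in $X^*$ plus terms of lower degree. Hence $(C,\tilde X^*)$ and $(C,X^*)$ determine each other, and \eqref{eq:model} holds for $\tilde X^*$. Moreover $E(\tilde X-\tilde X^*\mid C,Y)=0$. Theorem \ref{thm:chi} and parts (a) and (b) of Theorems \ref{thm:main} and \ref{thm:rough} therefore apply with $\tilde X$ in place of $X$ and $\binom{d+t}{t}-1$ in place of $d$.

\section{Discussion}\label{sec:discuss}

Parametric working models and a rank condition are not needed to test for a treatment effect with mismeasured confounders. With smooth slopes, the optimal rate is the same as without measurement error. With unrestricted slopes, each weakly identified direction slows the rate by an amount that Theorem \ref{thm:main} determines up to constants.

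The results have several limitations. The finite-sample critical values are conservative and require the bound $L$ and, for continuous $C$, the smoothness $s$. The sample splitting was chosen to simplify the proofs, and we have not studied numerical performance. When the models of MST are correct, their tests detect departures of order $n^{-1/2}$ in chosen directions, and may be preferable if those directions are known. An effect for which \eqref{eq:key} lies in the column space of $\Gamma_X$ looks like a change of slope, and is not detected when the slopes are unrestricted. Finally, we have not determined the optimal rate in Theorem \ref{thm:rough} for $d\ge2$, and we have not treated logistic or log-linear exposure models.

\appendix
\section*{Appendix}

We write $\lesssim$ for inequality up to a constant that depends only on the fixed quantities in the theorem being proved. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The standard basis vectors are $e_1,e_2,\dots$, and $\delta_x$ is the point mass at $x$.

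\begin{proof}[Proof of Theorem \ref{thm:chi}]
For independent copies $(a_i,b_i)$, $i\le d+2$, of a pair of vectors in $\mathbb{R}^{d+2}$, expanding both determinants gives Andr\'eief's identity
\[
E\{\det(a_1,\dots,a_{d+2})\det(b_1,\dots,b_{d+2})\}=(d+2)!\,\det E(a_1b_1^T).
\]
Take $a_i=(1,\phi_I(Y_i))$ and $b_i=(1,Z_i)$. The Schur complement of the leading entry of $E(a_1b_1^T)$ consists of the rows $I$ of $\Gamma(c)$, so $E(\omega)=\wedge\Gamma(c)$. Each of the $\{(d+2)!\}^2$ terms in the expansion is a product of $d+2$ independent factors with $L^2$ norm at most $L^2$. This gives the bound on $E|\omega|^2$. Under $H_0$, \eqref{eq:key} shows that the $U_j$ are independent and centered. The limit follows from Lyapunov's theorem and the weak law of large numbers for the uniformly integrable array $U_jU_j^T$.
\end{proof}

The first lemma describes $T_{\det}$ under any law. Put $\vartheta_k=|\wedge\Gamma_k|^2/B_0^2$ if $m_k<8D$ and $\vartheta_k=|\wedge H_k|^2/V(H_k)$ otherwise, and let $\Theta=\sum_k\vartheta_k$.

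\begin{Lemma}\label{lem:upper}
Suppose that the units are independent, and that within each stratum they are identically distributed with $E|\phi(Y)|^4\le L^4$, $E|Z|^4\le L^4$ and $\Cov\{\phi(Y),Z\}=\Gamma_k$. Then there is a random variable $S\ge0$ such that
\[
E(T_{\det}-S)^2\le16^D(K+2\Theta),\qquad E(S)\le4^D\Theta,\qquad \Pr(S<4^{-D}\eta\Theta/2)\le\eta/2 .
\]
Consequently, for every $B_1$ there is a $B'$, depending only on $(B_1,D,\eta)$, such that $\Theta\ge B'K^{1/2}$ implies $\Pr(T_{\det}>B_1K^{1/2})\ge1-\eta$.
\end{Lemma}

\begin{proof}
Consider a stratum with $m_k\ge8D$ and drop the index $k$. For $I\subset\{1,\dots,D\}$, let $\wedge H_I$ be the exterior product of the columns in $I$, with norm one if $I$ is empty. Expanding $\det(I+H^TH)$ in principal minors gives
\begin{equation}\label{eq:V}
V(H)=\sum_{I\subsetneq\{1,\dots,D\}}|\wedge H_I|^2 .
\end{equation}
The columns $\Delta_j$ of $\hat H-H$ are independent and centered. By the moment bounds and the Cauchy--Schwarz inequality, $E|\Delta_j|^2\le1$. By multilinearity, $\wedge\hat H-\wedge H$ is a sum over proper subsets $I$, in which the term for $I$ takes the columns in $I$ from $H$ and the others from $\Delta$. These terms are centered and mutually orthogonal in $L^2$, and their norms are at most $|\wedge H_I|\prod_{j\notin I}|\Delta_j|$. Hence
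\begin{equation}\label{eq:var}
E(\wedge\hat H)=\wedge H,\qquad E|\wedge\hat H-\wedge H|^2\le V(H).
\end{equation}
Applying the same expansion and the Cauchy--Schwarz inequality to each term of \eqref{eq:V} gives, for all matrices $H$ and $\Delta$,
\[
V(H+\Delta)\le2^DV(H)\prod_j(1+|\Delta_j|^2).
\]
Use this in both directions between $H$ and $\tilde H$. By independence of the columns, $V(\tilde H)/V(H)$ and $V(H)/V(\tilde H)$ both have mean at most $4^D$. Therefore $\gamma=V(H)/\{V(\tilde H)V(\tilde H')\}^{1/2}$ satisfies $E(\gamma^2)\le16^D$ and $E(\gamma^{-1})\le4^D$.

Two independent vectors with mean $a$ and covariance $\Sigma$ have an inner product with mean $|a|^2$ and variance $2a^T\Sigma a+\tr\Sigma^2$. By \eqref{eq:var}, given $\tilde H_k$ and $\tilde H_k'$, the product $R_k^TR_k'$ thus has mean $\gamma_k\vartheta_k$ and variance at most $\gamma_k^2(1+2\vartheta_k)$. For $m_k<8D$ the same holds with $\gamma_k=1$, by the moment calculation in Theorem \ref{thm:chi}.

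Put $S=\sum_k\gamma_k\vartheta_k$. The first two bounds follow. For $\Theta>0$ we have $S\ge\Theta^2/\sum_k\gamma_k^{-1}\vartheta_k$, and the third bound follows from Markov's inequality. Finally, by Chebyshev's inequality, with probability at least $1-\eta$,
\[
T_{\det}\ge4^{-D}\eta\Theta/2-4^D\{2(K+2\Theta)/\eta\}^{1/2}.
\]
This exceeds $B_1K^{1/2}$ when $\Theta/K^{1/2}$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Under $H_0$ we have $\Theta=0$, so (a) follows from Lemma \ref{lem:upper} and Chebyshev's inequality.

For (b), put $J=w+1$ and $x_k=m_k\sigma_D(\Gamma_k)^2$. We claim that
\begin{equation}\label{eq:theta}
\vartheta_k\gtrsim\min(x_k,x_k^J).
\end{equation}
We may assume that $x_k>0$. If $m_k<8D$, then $\vartheta_k=B_0^{-2}\prod_j\sigma_j(\Gamma_k)^2\gtrsim x_k^J$ by the definition of $\M_w$. Otherwise $\sigma_j(H_k)^2\gtrsim m_k\sigma_j(\Gamma_k)^2$, and
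\[
\vartheta_k^{-1}=\prod_{j=1}^D\{1+\sigma_j(H_k)^{-2}\}-1=\sum_{I\ne\emptyset}\prod_{j\in I}\sigma_j(H_k)^{-2}.
\]
Every factor is $\lesssim x_k^{-1}$. Those with $j\le d-w$ are also $\lesssim1$, and at most $J$ factors have $j>d-w$. So each product is $\lesssim\max(x_k^{-1},x_k^{-J})$, which proves \eqref{eq:theta}.

Now let $\sum_kx_k=n\rho^2\ge BK^{1-1/(2J)}$ with $B\ge2$. If the strata with $x_k>1$ contribute at least half of this sum, then $\Theta\gtrsim BK^{1/2}$. If not, Jensen's inequality gives
\[
\Theta\gtrsim\sum_{k:\,x_k\le1}x_k^J\ge K\Big(\frac{n\rho^2}{2K}\Big)^J\ge(B/2)^JK^{1/2}.
\]
In both cases Lemma \ref{lem:upper} applies when $B$ is large.
\end{proof}

For the lower bounds, we let $(Y,X,A)$ take values in the finite set
\[
\mathcal S=\{y_0,\dots,y_r\}\times\{0,e_1,\dots,e_d\}\times\{0,1\}.
\]

\begin{Lemma}\label{lem:real}
Every conditional law given $C$ with support $\mathcal S$ is the observed law of a member of $\M$ with $X^*=X$. If $\Gamma_A(C)=\Gamma_X(C)b(C)$ for some $b$, it is also the observed law of a member of $\M$ that satisfies the sharp null and $E(\varepsilon^*\mid C,Y)=0$.
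\end{Lemma}

\begin{proof}
Assumption \ref{as:mom} holds by the choice of $L$. Every function on $\{0,e_1,\dots,e_d\}$ is affine, so \eqref{eq:model} holds with $X^*=X$. Drawing $Y_a$ from the law of $Y$ given $(A=a,X,C)$, independently of $A$ given $(X,C)$, proves the first claim.

For the second, every function of $Y$ is affine in $\phi(Y)$. The hypothesis therefore implies that $E(A-b^TX\mid Y,C)$ is a function $b_0(C)$. Take $X^*=E(X\mid Y,C)$ and $Y_a=Y$. Then $\Pr(A=1\mid Y,C,X^*)=b_0(C)+b(C)^TX^*$. This gives both \eqref{eq:model} and $Y\ci A\mid C,X^*$.
\end{proof}

Let $P_*$ be uniform on $\mathcal S$. For an $r\times D$ matrix $M$, define
\[
f_M=\{\phi(Y)-E_*\phi\}^T\Var_*(\phi)^{-1}\,M\,\Var_*(Z)^{-1}(Z-E_*Z).
\]
For small $M$, the law $P_M=(1+f_M)P_*$ has support $\mathcal S$, gives $Y$ and $Z$ the same marginal laws as $P_*$, and has $\Cov\{\phi(Y),Z\}=M$. Let $U$ be the invertible $D\times D$ matrix with columns $(-e_1,1),\dots,(-e_d,1),(0,1)$. For $x\in\mathbb{R}^D$, let $M(x)$ be $\diag(x)U^{-1}$ with $r-D$ zero rows appended. If $x_j=0$, then $M(x)$ annihilates column $j$ of $U$. By Lemma \ref{lem:real}, for small $x$,
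\begin{equation}\label{eq:diag}
P_{M(x)}\text{ is a null law if some }x_j=0,\qquad\text{and}\qquad \sigma_j\{M(x)\}\ge\sigma_j\{\diag(x)\}/\|U\|\text{ for all }j .
\end{equation}

For $J\ge1$, consider the signed measure $\lambda=(\frac14\delta_{1}+\frac14\delta_{-1}-\frac12\delta_0)^{\otimes J}$ on $\mathbb{R}^J$. Its positive and negative parts each have mass $\frac12$. Define the priors $\pi_1=\lambda^++\frac12\delta_0$ and $\pi_0=\lambda^-+\frac12\delta_0$. Under $\pi_0$, some coordinate is always zero. Under $\pi_1$, all coordinates are $\pm1$ with probability $2^{-J}$. A monomial of degree less than $2J$ has some exponent equal to $0$ or $1$, so its integral against $\lambda=\pi_1-\pi_0$ vanishes.

\begin{Lemma}\label{lem:lower}
Let $f=(f_1,\dots,f_J)$ be centered under a law $P_0$, with $\sum_j|f_j|\le F$. Consider $K$ groups of at most $m$ independent units. Unit $i$ of group $k$ has density $1+\epsilon\tau_{ki}x_k^Tf$ with respect to $P_0$, where the $\tau_{ki}\in[0,1]$ are fixed. There is a $b>0$, depending only on $(F,J,\eta)$, with the following property. If $m\epsilon^2\le bK^{-1/(2J)}$, then the two laws of the data obtained by drawing the $x_k$ independently from $\pi_0$ or from $\pi_1$ are within $\eta/3$ in total variation.
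\end{Lemma}

\begin{proof}
Take $b\le F^{-2}$. Let $q_0$ and $q_1$ be the two mixture densities of one group, and let $\Sigma=E_0(ff^T)$. The atom of $\pi_0$ at zero gives $q_0\ge\frac12$, so
\[
E_0\frac{(q_1-q_0)^2}{q_0}\le2\iint\prod_i(1+\epsilon^2\tau_{ki}^2\,x^T\Sigma x')\,d\lambda(x)\,d\lambda(x').
\]
Expand the product in powers of $x^T\Sigma x'$. The powers below $2J$ integrate to zero. Since $|x^T\Sigma x'|\le F^2$ and $\lambda$ has total variation one, the right side is at most
\[
2\sum_{j\ge2J}(mF^2\epsilon^2)^j/j!\le2(mF^2\epsilon^2)^{2J}\le2(bF^2)^{2J}/K .
\]
The $\chi^2$ divergence for all $K$ groups is thus at most $\exp\{2(bF^2)^{2J}\}-1$, which tends to zero with $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Put $J=w+1$ and $m=n/K$. Let $x^0\in\mathbb{R}^D$ have its first $d-w$ coordinates equal to $\kappa_1$ and the rest zero. Choose $\kappa_1>0$ so small that $1+f_{M(x^0)}\ge\frac12$ for every $w$, and set $\kappa_0=\kappa_1/\|U\|$. Give stratum $k$ the law $P_M$ with $M=M(\kappa_1,\dots,\kappa_1,\epsilon x_k)$, where $x_k\in\{-1,0,1\}^J$. This family has the form in Lemma \ref{lem:lower}, with $P_0=P_{M(x^0)}$, $\tau_{ki}=1$ and
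\[
f_j=f_{M(e_{d-w+j})}/(1+f_{M(x^0)}).
\]
Take $\epsilon^2=bK^{-1/(2J)}/m$, reducing $b$ if necessary so that $\epsilon\le\kappa_1$ and $\epsilon F<1$. By \eqref{eq:diag}, all these laws lie in $\M_w$, and those drawn from $\pi_0$ satisfy $H_0$. The average power of a level-$\alpha$ test under $\pi_1^{\otimes K}$ is therefore at most $\alpha+\eta/3$.

Let $\mathcal E$ be the event that at least $2^{-J-1}K$ of the $x_k$ have no zero coordinate. For $K\ge K_0$ it has probability at least $1-\eta/3$ under $\pi_1^{\otimes K}$. Conditioning on $\mathcal E$ changes the average power by at most $\eta/3$, so some configuration in $\mathcal E$ has power at most $\alpha+2\eta/3$. By \eqref{eq:diag}, it has $\rho^2\gtrsim\epsilon^2=bK^{1-1/(2J)}/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
It suffices to treat strata of size $m=2d+3$, since a test may ignore units. Choose laws $P^1,\dots,P^{d+2}$ with support $\mathcal S$, under each of which $Y$ and $Z$ are independent. Let $\mu_j$ and $z_j$ be the means of $\phi(Y)$ and $Z$ under $P^j$. These means range over open subsets of $\mathbb{R}^r$ and $\mathbb{R}^D$. We can therefore arrange that the $\mu_j$ are affinely independent, that the $z_j$ are affinely independent, and that any $d+1$ of the means of $X$ are affinely independent.

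For a small $t\in(0,1)$, define on $\mathbb{R}^{d+2}$ the signed measure
\[
\lambda_t=\{\delta_1+t^{-1}\delta_{-t}-(1+t^{-1})\delta_0\}^{\otimes(d+2)}.
\]
Each factor annihilates affine functions, so $\lambda_t$ annihilates all polynomials of degree less than $2d+4$. For $x\ne0$ in its support, put $s(x)=\sum_jx_j$ and $\bar P_x=\sum_jx_jP^j/s(x)$. If some $x_j=1$ and $t$ is small, then $s(x)>0$ and $\bar P_x$ is a probability law with support $\mathcal S$. Otherwise all $x_j\in\{0,-t\}$, and $\bar P_x$ is a mixture of the $P^j$. Since $(\sum_jx_jP^j)^{\otimes m}$ is a polynomial of degree $2d+3$ in $x$,
\begin{equation}\label{eq:cancel}
\sum_{x\ne0}\lambda_t(\{x\})\,s(x)^m\,\bar P_x^{\otimes m}=0 .
\end{equation}

Suppose that $x_j=0$. There are $b_0$ and $b$ such that $A-b_0-b^TX$ has mean zero under the $d+1$ laws $P^i$ with $i\ne j$. By independence it has mean zero given $Y$ under each of them, and hence under $\bar P_x$. So $\bar P_x$ is a null law, by Lemma \ref{lem:real}. Suppose instead that no coordinate of $x$ is zero. Under $\bar P_x$, the matrix $E\{(1,\phi)(1,Z)^T\}=\sum_jx_j(1,\mu_j)(1,z_j)^T/s(x)$ has rank $d+2$, so $\sigma_D(\Gamma)>0$.

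Every $x$ without a zero coordinate has a positive coefficient in \eqref{eq:cancel}, except $(-t,\dots,-t)$. That point gives the same law as $(1,\dots,1)$, and their combined coefficient is $(d+2)^m(1-t^{d+1})>0$. After these two terms are merged, all negative coefficients belong to null laws. The coefficients sum to zero, as one sees by taking total mass in \eqref{eq:cancel}.

Normalizing the negative and positive parts thus gives two finitely supported priors under which a stratum has exactly the same distribution. The first is carried by null laws. The second gives positive probability to a law with $\sigma_D(\Gamma)>0$. Draw the strata independently and condition on the law-of-large-numbers event, as in the proof of (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dr}(a) and (b)]
Condition on the cell and subcube containing each $C_i$, and suppose that the blocks can be formed. Under $\mathcal A(s)$ this has probability tending to one uniformly, by Chernoff's bound, because $n/K$ grows as a power of $n$ and each expected count is at least twice the number needed. The blocks are then independent, and identically distributed within cells. Write
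\[
\hat G_k^{(l)}=G_k+\Delta_k^{(l)},\qquad G_k=E(\hat G_k^{(l)})=[M_k,N_k],
\]
where $M_k$ contains the columns for $X_{(1)}$. Assumption \ref{as:mom} gives $E\|\Delta_k^{(l)}\|_F^2\lesssim1$. Put $\zeta=(-\theta,1)$, and split $\Gamma=[\Gamma',\Gamma'']$ after column $d_1$. By the choice of $h$,
\begin{equation}\label{eq:bal}
mh^{2s}\le K^{-1/2}.
\end{equation}

\emph{Step 1: the mean of a block.} Let $b(c)$ be the polynomial with coefficients $\beta$, and put $e(c)=E\{A-b(C)^TX_{(1)}-\theta^TX_{(2)}\mid C=c\}$. Given the covariates of a block, the mean of \eqref{eq:block} applied to $(-\beta,\zeta)$ is
\begin{equation}\label{eq:mean}
\int\psi\otimes(\Gamma''\zeta-\Gamma'b)\,d\nu
+\sum_jv_j\Big\{\sum_iu_{ji}(\psi\otimes\mu)(C_{ji})\Big\}\Big\{\sum_iu_{ji}e(C_{ji})\Big\}.
\end{equation}
Here $\nu=\sum_jv_j\nu_j$ has bounded total variation and agrees with the uniform law of the cell on $\mathcal P_{4\ell}$. A function in $\Hol(s')$ with $0\le s'\le s$ is within $O(h^{s'})$ of an element of $\mathcal P_\ell$ on the cell. Since the contrasts annihilate $\mathcal P_{4\ell}$, the first factor in braces is $O(h^{s'})$ whenever $\mu\in\Hol(s')$.

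\emph{Step 2: level.} Take the true $(f,\theta)$ and $\beta=\beta_k(f)$, so that $|f-b|\lesssim h^s$ on the cell. By \eqref{eq:key}, $\Gamma''\zeta=\Gamma'f$, so the integral in \eqref{eq:mean} is $O(h^s)$. Also $e=g_1+O(h^s)$, so by \eqref{eq:union} the remaining term is $O(h^{s_1}h^{s-s_1})$. Thus $|G_k\xi_k|^2\lesssim K^{-1/2}$, by \eqref{eq:bal}. At the true slopes, the summands in $T_{dr}$ are independent, with means $O(K^{-1/2})$ and second moments $O(1)$, because $\|P_k\|\le1$. Their sum bounds $T_{dr}$ from above, and Chebyshev's inequality proves (a).

\emph{Step 3: uniform control of the noise.} Now take a law in $\mathcal A(s)$. All $O_P$ terms below are uniform over such laws and over $(f,\theta)$. If $d_1>0$, choose $t\in(p/2,s)$. The class $\Hol(s)$ is bounded in the Sobolev space $W^{t,2}$ of the cube, which embeds continuously in the bounded continuous functions. Hence $\xi_k=\Lambda_k\xi$, where $\xi=(f,\theta,1)$ ranges over a bounded subset of a Hilbert space and the $\Lambda_k$ are linear maps with $\|\Lambda_k\|\lesssim1$. For $d_1=0$ this is immediate. For independent centered random matrices $W_k$ of suitable dimensions, it follows that
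\begin{equation}\label{eq:hs}
E\sup_{f,\theta}\Big|\sum_k\xi_k^TW_k\xi_k\Big|^2\lesssim\sum_kE\|W_k\|_F^2,\qquad
E\sup_{f,\theta}\Big|\sum_kW_k\xi_k\Big|^2\lesssim\sum_kE\|W_k\|_F^2 .
\end{equation}
Indeed, the suprema are bounded by constant multiples of the Hilbert--Schmidt norms of $\sum_k\Lambda_k^*W_k\Lambda_k$ and $\sum_kW_k\Lambda_k$, whose summands are orthogonal in $L^2$.

Put $a_k=G_k\xi_k=N_k\zeta-M_k\beta_k(f)$, $S=\sum_ka_k^TP_ka_k$ and $\Delta_k=\Delta_k^{(1)}+\Delta_k^{(2)}$. The sum minimized in $T_{dr}$ equals
\begin{equation}\label{eq:decomp}
S+\sum_k\xi_k^T\Delta_k^{(1)T}P_k\Delta_k^{(2)}\xi_k-\sum_k\beta_k(f)^TM_k^TP_k\Delta_k\xi_k+\zeta^T\sum_kN_k^TP_k\Delta_k\xi_k .
\end{equation}
Let $z_k=2+2\|\Delta_k^{(0)}\|^2$, so that $E(z_k)\lesssim1$. Since $\|P_k^{1/2}\hat M_k\|\le1$, we have $\|P_k^{1/2}M_k\|^2\le z_k$. Apply \eqref{eq:hs} conditionally on the $\hat G_k^{(0)}$, noting that $-\beta_k(f)$ is a subvector of $\xi_k$. The second and third terms of \eqref{eq:decomp} are then $O_P(K^{1/2})$.

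For the last term, let $F=\sum_kN_k^TP_kN_k$, with Moore--Penrose inverse $F^+$. The kernel of $F$ lies in that of each $N_k$, so the term equals
\[
(F^{1/2}\zeta)^T\sum_k(F^+)^{1/2}N_k^TP_k\Delta_k\xi_k .
\]
We have $\sum_k\|(F^+)^{1/2}N_k^TP_k\|_F^2\le\tr(F^+F)\le D$, so the sum over $k$ is $O_P(1)$ by \eqref{eq:hs}. By the triangle inequality,
\[
|F^{1/2}\zeta|\le S^{1/2}+\Big\{\sum_kz_k|\beta_k(f)|^2\Big\}^{1/2}=S^{1/2}+O_P(K^{1/2}).
\]
Using $S^{1/2}y\le(S+y^2)/2$, we conclude that
\begin{equation}\label{eq:TS}
T_{dr}\ge\tfrac12\inf_{f,\theta}S-O_P(K^{1/2}).
\end{equation}

\emph{Step 4: the signal.} Let $q_k(\zeta)$ be the average over cell $k$ of the squared distance from $\Gamma''(c)\zeta$ to the column space of $\Gamma'(c)$. This is a positive semidefinite quadratic form in $\zeta$, and $q=\sum_kq_k$ satisfies $q(\zeta)\ge K\delta^2$.

For any $\beta$, the second term of \eqref{eq:mean} is $O\{h^s(1+|\beta|)\}$, because $\mu\in\Hol(s)$. In the first term, replace $\Gamma$ by its Taylor polynomial of degree $\ell$, at a cost of the same order. The integrand then lies in $\mathcal P_{4\ell}$, so $\nu$ can be replaced by the uniform law of the cell. The resulting vector no longer depends on the covariates of the block. By Parseval's identity, its norm is the $L^2$ norm of the polynomial that replaces $\Gamma''\zeta-\Gamma'b$. Undoing the Taylor approximation gives
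\[
\{mq_k(\zeta)\}^{1/2}\le|N_k\zeta-M_k\beta|+O\{m^{1/2}h^s(1+|\beta|)\}.
\]
Take $\beta=\beta_k(f)+\gamma$ and use \eqref{eq:bal}. For every $\gamma$,
\[
mq_k(\zeta)\lesssim|a_k-M_k\gamma|^2+|\gamma|^2+K^{-1/2}\le z_k\{|a_k-\hat M_k\gamma|^2+|\gamma|^2\}+K^{-1/2}.
\]
The minimum over $\gamma$ of the expression in braces is $a_k^TP_ka_k$. Hence $m\sum_kq_k(\zeta)/z_k\lesssim S+K^{1/2}$.

Identify the quadratic forms with their matrices and put $\Xi=\sum_kz_k\tr(q^+q_k)$. Then $E(\Xi)\lesssim1$, and $\sum_kz_kq_k(\zeta)\le\Xi\,q(\zeta)$ for all $\zeta$. By the Cauchy--Schwarz inequality, $\sum_kq_k(\zeta)/z_k\ge q(\zeta)/\Xi$. Since $mK\gtrsim n$,
\[
n\delta^2/\Xi\lesssim\inf_{f,\theta}S+K^{1/2}.
\]
Finally, $\delta\ge B_2n^{-2s/(4s+p)}$ implies $n\delta^2\gtrsim B_2^2K^{1/2}$. Together with \eqref{eq:TS}, this proves (b) for large $B_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dr}(c)]
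Let $C$ be uniform. Fix a nonzero smooth function with values in $[0,1]$ and compact support inside the unit cube, and let $\tau(c)$ be its rescaled copy on each cell. On cell $k$, use the conditional law $P_M$ with $M=\epsilon\tau(c)x_ke_1e_D^T$, where $x_k\in\{-1,0,1\}$ and $\epsilon=b'h^s$. Take $X^*=X$, as in Lemma \ref{lem:real}. For small $b'$ these laws lie in $\mathcal A(s)$. They have constant $\mu$, $g_1=\frac12$, $g_2=0$ and $\Gamma_X=0$.

With $J=1$ we have $\pi_0=\delta_0$, which gives a null law in $\M_\cup(s)$. For large $n$, every cell has at most $2n/K$ units with probability at least $1-\eta/3$. Moreover $(2n/K)\epsilon^2\le2b'^2K^{-1/2}$. Lemma \ref{lem:lower}, applied given the covariates, shows that the average power under $\pi_1^{\otimes K}$ is at most $\alpha+2\eta/3$. Conditioning on $\mathcal E$, as in the proof of Theorem \ref{thm:main}(c), yields a law with power at most $\alpha+\eta$ and $\delta^2=\int|\Gamma_A|^2\gtrsim h^{2s}$.
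\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
The choice of $h$ now gives $mh^{2s}\le(n/K)h^{2s}\le K^{-1/4}$. Condition on the cell containing each unit, and suppose that $T_{\det}$ can be computed. Lemma \ref{lem:upper} applies, with $\Gamma_k$ the covariance of $\phi(Y)$ and $Z$ given that $C$ is in cell $k$. Write $E_k$ for expectation given this event. By the law of total covariance and the smoothness of both means, $\Gamma_k=E_k\Gamma(C)+O(h^{2s})$.

For (a), put $\Delta(c)=t_k^{1/2}\{\Gamma(c)-\Gamma_k\}/(2L^2)$ on cell $k$. Then $\|\Delta(c)\|\lesssim m^{1/2}h^s\le1$ and $\|E_k\Delta(C)\|\lesssim m^{1/2}h^{2s}$. Under $H_0$, $\wedge\{H_k+\Delta(C)\}=0$ almost surely. Expand by multilinearity and apply $E_k$. By \eqref{eq:V}, the terms with one column of $\Delta$ are $O\{V(H_k)^{1/2}m^{1/2}h^{2s}\}$, and those with more are $O\{V(H_k)^{1/2}mh^{2s}\}$. The only other term is $\wedge H_k$. So $\vartheta_k\lesssim m^2h^{4s}\le K^{-1/2}$ and $\Theta\lesssim K^{1/2}$. Lemma \ref{lem:upper} gives $E|T_{\det}|\lesssim K^{1/2}$, and (a) follows from Markov's inequality.

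For (b), Chernoff's bound shows that $T_{\det}$ can be computed with probability tending to one, since $s>p/8$. Singular values are Lipschitz, so $\sigma_D(\Gamma_k)^2\ge\frac12\sigma_D\{\Gamma(c)\}^2-O(h^{2s})$ for $c$ in cell $k$. Therefore
\[
\sum_km\,\sigma_D(\Gamma_k)^2\ge\tfrac12mK\bar\rho^2-O(K^{3/4}).
\]
We have $mK\gtrsim n$ and $K^{3/4}\le K^{1-1/(2D)}$, so the proof of Theorem \ref{thm:main}(b) applies with $w=d$.

For (c), repeat the proof of Theorem \ref{thm:dr}(c) with the present $h$, with $J=2$, and with $M=\epsilon\tau(c)M(x_k)$ on cell $k$. These laws lie in $\M(s)$ for small $b'$, and those drawn from $\pi_0$ are null laws by \eqref{eq:diag}. Lemma \ref{lem:lower} applies because $(2n/K)\epsilon^2\le2b'^2K^{-1/4}$. On $\mathcal E$, \eqref{eq:diag} gives $\bar\rho\gtrsim h^s\asymp n^{-4s/(8s+3p)}$.
\end{proof}

\end{document}
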